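# The Price of Solving Schrödinger Bridges by Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger bridge problem (SBP) asks for the process with two given marginals that is closest to a prior process. Iterative proportional maximum likelihood (IPML) solves it by repeatedly learning a time reversal from simulated trajectories. Each regression is accurate only on its training distribution, yet it is then run from a different one. We determine the worst-case effect of this shift. Suppose every regression has error $\varepsilon$ on its training distribution, and let $S$ be the relative entropy of the bridge with respect to the prior. After order $\ln(1/\varepsilon)$ iterations, IPML is within squared Hellinger distance $O((S+1)/\ln(1/\varepsilon))$ of an exact bridge whose marginals are equally close to the targets. The only assumption is $S<\infty$, and the constants are universal. For $S\ge1$, no algorithm based on simulation and regression has a better worst-case rate, even for Langevin priors whose potential has condition number arbitrarily close to one. For well-conditioned bridges, the same stopping rule gives an error polynomial in $\varepsilon$.

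## 1 Introduction

Many evolving populations can be observed only through snapshots. The SBP reconstructs the motion between two snapshots $\pi_0$ and $\pi_1$ by choosing, among all processes with these marginals, the one of least relative entropy with respect to a prior. Nonlinear priors, such as Langevin dynamics in an energy landscape, are how scientific knowledge enters this reconstruction.

Vargas et al. (2021) and De Bortoli et al. (2021) independently proposed to solve the problem with regression alone. Their algorithms, IPML and the diffusion Schrödinger bridge, simulate the current process, fit its time reversal, restart the fitted process from the opposite marginal, and repeat. With exact fits this is the iterative proportional fitting procedure (IPFP).

Vargas et al. observed that inexact fits drift away from the prior, and left the finite sample analysis open. They sketch an error bound $S/n+n\varepsilon$ after $n$ iterations if the learned projections are non-expansive, and $S/n+O(C^n\varepsilon)$ if they are $C$-Lipschitz. The sketch also assumes that each fitting error is small under the unknown bridge.

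Regression supplies neither property. It controls the error only under the law of the training trajectories, and the next step reweights these trajectories by a density ratio that is usually unbounded. For a single time reversal started from its own terminal law, accuracy on the training law is enough (S. Chen et al. 2023). We answer the corresponding question for Schrödinger bridges. Our contributions are:

- We bound the error of IPML assuming only that each fit is accurate on its own training law (Theorem 1). The prior and marginals are arbitrary, and no density ratio needs to be bounded. Early-stopped IPML is therefore consistent whenever $S<\infty$ and the prior has a positive transition density (Corollary 1).
- We show that the error is polynomial in $\varepsilon$ under a moment condition on the Schrödinger potentials and a spectral gap for the optimal coupling (Theorem 2).
- We prove a lower bound that matches Theorem 1 and holds for all algorithms (Theorem 3). Reaching error $\delta$ in the worst case takes regression accuracy $\exp(-\Theta(S/\delta))$. Even the bridge from a Gaussian to itself, under a strongly log-concave Langevin prior in dimension $d$, can require $e^{\Omega(d)}$ evaluations of the drift.

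## 2 Technical Background

### 2.1 Dynamic Formulation

Let $X_t$ be the canonical process on $\Omega=C([0,1],\mathbb R^d)$, and write $Q_0,Q_1$ for the endpoint marginals of a path measure $Q$. The prior $R$ is any probability measure on $\Omega$. It may have degenerate or state dependent volatility, and it need not be Markov.

**Definition 1** (Schrödinger bridge). The cost of the SBP is
$$S=\inf\{D_{\rm KL}(Q\|R):\ Q_0=\pi_0,\ Q_1=\pi_1\}.$$
We assume throughout that $S<\infty$. The minimiser $Q^*$ then exists and is unique.

Let $\mathcal S$ be the set of probability measures $f(X_0)g(X_1)R$ with $f,g$ finite and nonnegative. If $f$ and $g$ are bounded, such a measure $\tilde Q$ is the exact bridge between its own marginals. Indeed, $\ln f$ and $\ln g$ are then integrable under $\tilde Q$, so $D_{\rm KL}(Q\|R)=D_{\rm KL}(Q\|\tilde Q)+\text{const}$ for all $Q$ with those marginals.

We use the squared Hellinger distance $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

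**Definition 2** (Error). The error of a path measure $Q$ is
$$\mathcal E(Q)=\inf_{\tilde Q\in\mathcal S}\big[H^2(Q,\tilde Q)+H^2(\tilde Q_0,\pi_0)+H^2(\tilde Q_1,\pi_1)\big].$$

This is a backward error in the sense of numerical analysis. It penalises both missing the marginals and forgetting the prior. Always $\mathcal E\le3$, and $\mathcal E(Q)\le H^2(Q,Q^*)$ when $Q^*\in\mathcal S$. The converse bound involves the maximal correlation of the bridge,
$$\rho=\sup_{a,b}\ \mathrm{Corr}_{Q^*}\big(a(X_0),b(X_1)\big).$$

**Lemma 1** (Rüschendorf and Thomsen 1993; Nutz 2021, Theorem 2.1). *If the prior has a positive transition density from time $0$ to time $1$, then $Q^*\in\mathcal S$, and the law of $(X_0,X_1)$ under $Q^*$ is equivalent to $\pi_0\otimes\pi_1$.*

Here the cited theorem is applied to the restriction of the prior to $\{d\pi_0/dR_0>0\}\times\{d\pi_1/dR_1>0\}$.

### 2.2 Iterative Proportional Fitting Procedure

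We count half bridges as steps. Put $(Z_i,\mu_i)=(X_1,\pi_1)$ for odd $i$ and $(Z_i,\mu_i)=(X_0,\pi_0)$ for even $i$. IPFP starts from $Q^0=R$. At step $i$ it disintegrates $Q^{i-1}=q_iK_i$, where $q_i$ is the law of $Z_i$ and $K_i(z,\cdot)$ is the law of the path given $Z_i=z$. It then sets $Q^i=\mu_iK_i$.

## 3 Methodology

We first describe what a regression guarantees. We then give upper bounds for IPML and a lower bound for all solvers.

### 3.1 Learned Half Bridges as Approximate Disintegrations

**Definition 3** (Accurate run). Let $Q^0=R$ and $Q^i=\mu_iK_i$ for $1\le i\le n$, where $K_i$ is any Markov kernel with $K_i(z,\{Z_i=z\})=1$. Let $q_i$ be the law of $Z_i$ under $Q^{i-1}$. The run is *$\varepsilon$-accurate* if
$$\mathrm{TV}(Q^{i-1},\,q_iK_i)\le\varepsilon\qquad(1\le i\le n).\tag{1}$$

The kernel is tested under $q_i$ but used under $\mu_i$. Condition (1) follows from a small mean squared drift error along the training trajectories, with time discretisation included.

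**Observation 1.** *Let $Y$ be the path read from the endpoint $Z_i$. Suppose that under $Q^{i-1}$ it is an Itô process $dY_t=b_t\,dt+\sqrt\gamma\,dW_t$. Let $K_i$ be the Euler–Maruyama scheme $dY_t=\hat b(Y_{\underline t},\underline t)\,dt+\sqrt\gamma\,dW_t$, where $\hat b$ is the fitted drift and $\underline t$ is the last grid point before $t$. Then*
$$\mathrm{TV}(Q^{i-1},q_iK_i)^2\le\frac1{4\gamma}\,\mathbb E_{Q^{i-1}}\int_0^1|b_t-\hat b(Y_{\underline t},\underline t)|^2dt.$$

*Proof.* Started from $q_i$ and driven by Brownian motion, the scheme has law $q_iK_i$. Driven by $W+\gamma^{-1/2}\int(b-\hat b)\,dt$, it has law $Q^{i-1}$. Given $Y_0$, this second driver has relative entropy at most $\frac1{2\gamma}\mathbb E[\int|b-\hat b|^2dt\mid Y_0]$ with respect to Wiener measure (Lehec 2013, Proposition 1). Apply data processing and Pinsker's inequality. ∎

The upper bounds below are deterministic, so they apply to fitted kernels on the event that (1) holds. The marginals are population laws. Trajectories started at fresh data points are independent samples of $Q^{i-1}$, so finite data enter only through $\varepsilon$.

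**Example.** Take a standard Brownian prior started from $\pi_0=\mathcal N(0,I)$, and let $\pi_1=\mathcal N(m,2I)$. The bridge has constant drift $m$, and $S=|m|^2/2$. The half space $\{m\cdot y>|m|^2/2\}$ has mass at most $e^{-S/8}$ under $q_1$ and at least $1-e^{-S/8}$ under $\pi_1$. So if $\varepsilon\ge e^{-S/8}$, the first kernel is unconstrained on nearly all the points from which it will be run.

### 3.2 Convergence of IPML

**Theorem 1** (Unconditional error bound). *Let $n\ge2$ and $\varepsilon\le e^{-12n}$. Every $\varepsilon$-accurate run satisfies*
$$\mathcal E(Q^n)\le\frac{48\,S}{n}+e^{-2n}.$$
*The bound is achieved by some $\tilde Q\in\mathcal S$ with bounded potentials (see Appendix B for proof).*

Stopping at $n\asymp\ln(1/\varepsilon)$ gives error $O((S+1)/\ln(1/\varepsilon))$. Since $\mathcal E\le3$, we also have, for every $\varepsilon$,
$$\mathcal E(Q^n)\le 48S/n+e^{-2n}+3e^{12n}\varepsilon.\tag{2}$$
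Thus a bound of the exponential form sketched by Vargas et al. holds for $\mathcal E$, with a universal base and without their assumptions.

The classical analysis of IPFP follows $D_{\rm KL}(Q^*\|Q^i)$, which a single regression error can make infinite. We instead follow the log likelihood ratio along each path of $Q^*$, and freeze it when it first reaches $4n$. Regression errors barely affect the paths that are not frozen. A frozen path spoils the usual descent inequality by at most $2$ per step, but it already accounts for $4n$ units of entropy. Only a fraction of about $S/n$ of the paths can therefore be frozen.

**Corollary 1** (Distance to the true bridge). *Assume the hypotheses of Theorem 1.*

1. *If $Q^*\in\mathcal S$ and $\rho<1$, then $H^2(Q^n,Q^*)\le C(1-\rho)^{-2}(S/n+e^{-2n})$ with $C$ universal.*
2. *If the prior has a positive transition density, then $H(Q^n,Q^*)\to0$ as $n\to\infty$, uniformly over all $e^{-12n}$-accurate runs.*

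*(See Appendix C for proof.)*

On regular instances the rate improves, with no change to the algorithm.

**Theorem 2** (Polynomial accuracy). *Suppose that $R_0=\pi_0$, that $Q^*=f^*(X_0)g^*(X_1)R$, and that*
$$\chi=\max\big\{\|f^*\vee 1/f^*\|_{L^4(\pi_0)},\ \|g^*\|_{L^4(\pi_1)}\big\}<\infty.$$
*Let $n\ge2$ and $\varepsilon\le e^{-200n}$. Every $\varepsilon$-accurate run satisfies*
$$H^2(Q^n,Q^*)\le C\chi^6e^{-(1-\rho^2)n/6}$$
*with $C$ universal (see Appendix D for proof).*

The rule $n=\lfloor\ln(1/\varepsilon)/200\rfloor$ thus gives the rate of Theorem 1 always, and the rate $C\chi^6\varepsilon^{(1-\rho^2)/1200}$ when Theorem 2 applies. In the example above the density ratios are unbounded, but $\rho=1/\sqrt2$ and $\chi=e^{O(S+1)}$ in every dimension.

### 3.3 On the Need for Exponential Accuracy

The example suggests that IPML needs $\varepsilon$ to be exponentially small in $S$. One might hope to avoid this by exploring more widely, annealing the marginals, damping the updates, or using the prior drift as the mean of a Gaussian process. The following model allows all of these.

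The prior is $dX_t=-\nabla U(X_t)\,dt+dW_t$ with $X_0\sim\pi_0$.

- A *query* at $x$ returns either $U$ and all its derivatives at $x$, or a fresh trajectory of the prior started at $x$.
- A *program* is a randomised procedure that makes at most $1/\varepsilon$ queries.
- An *$\varepsilon$-oracle* takes a program and returns a full description of some law within total variation $\varepsilon$ of the law of its output.
- A *solver* knows $\pi_0$ and $\pi_1$, has unlimited computing power, and makes at most $1/\varepsilon$ queries and oracle calls. It returns a program that outputs a path, whose law we denote by $\hat Q$.

The oracle can perform any regression or density estimation on simulated data. In particular, disintegrating its answer for $Q^{i-1}$ gives a kernel that satisfies (1) with $2\varepsilon$. Hence IPML is a solver.

**Theorem 3** (Lower bound for all solvers). *For each $\kappa\in(0,1/2]$ there are $c,C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $s\ge1$ and $d=\lceil40\ln(1/\varepsilon)\rceil$. There are a mixture $\pi$ of two Gaussians on $\mathbb R^d$ and smooth potentials $U_\theta$ with*
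$$(1-\kappa)I\preceq\nabla^2U_\theta\preceq(1+\kappa)I,$$
*such that for $\pi_0=\pi_1=\pi$:*

1. *Every $U_\theta$ gives a problem of cost $S\le s$.*
2. *For every solver there are a $\theta$ and an $\varepsilon$-oracle for which, with probability at least $0.9$,*
$$H^2(\hat Q,Q^*)\ge\mathcal E(\hat Q)\ge c\min\Big\{1,\frac{s}{\ln(1/\varepsilon)}\Big\}.$$

*If $s\ge C\ln(1/\varepsilon)$, then $\pi$ is a single Gaussian (see Appendix E for proof).*

Together with Theorem 1, this determines the optimal error.

**Corollary 2.** *For $s\ge1$ and small $\varepsilon$, the least error $\mathcal E$ that a solver can guarantee with probability $1/2$, over all problems of cost at most $s$ in all dimensions, is of order $\min\{1,s/\ln(1/\varepsilon)\}$. Early-stopped IPML attains it.*

In particular, the factor $e^{12n}$ in (2) cannot be replaced by $n$, or by any $e^{o(n)}$. The hard priors are otherwise benign: their equilibrium laws can be sampled with polynomially many gradient queries (Dalalyan 2017).

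## 4 Related Methodology

**Approximate IPFP:** The closest result is that of Y. Chen et al. (2023), who also address the question of Vargas et al. They bound the marginal KL error by $S/n+O(\varepsilon^{1/2}+n^{1/2}\varepsilon)$ for smooth dissipative marginals. Their $\varepsilon$ is a uniform error in the scores of the marginals, and their iterates keep the product form, so the prior is never forgotten. Deligiannidis, De Bortoli and Doucet (2024) also perturb only the marginals. Koshizuka et al. (2026) stabilise IPFP with trust regions and analyse the version with exact steps. To our knowledge, no earlier bound allows arbitrary errors in the dynamics that are small only under the training law.

**Exact IPFP and Stability:** The telescoping of relative entropy is classical (Rüschendorf 1995), and it gives the marginal rate $S/n$ (Léger 2021). Lemma 3 below is a stopped version of that argument. Discarding a bad set to exploit an averaged error bound is an idea used for diffusion models by Lee, Lu and Tan (2022). The local rate of Sinkhorn's algorithm is known to be governed by $\rho$ (Knight 2008). Nutz and Wiesel (2022) and Chiarini et al. (2024) prove stability and convergence results under conditions on the cost and the marginals.

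**Solvers with Stronger Access to the Prior:** Plug-in estimators have polynomial statistical rates (Pooladian and Niles-Weed 2024; Maeda, Yao and Nitanda 2025), but they use an explicit transition density. Bridge matching (Shi et al. 2023; Peluchetti 2023) avoids forgetting by sampling the prior conditioned on both endpoints. The proof of Theorem 3 shows that for nonlinear priors such conditioned samples can be exponentially expensive.

**Lower Bounds:** Importance sampling typically needs a sample size exponential in relative entropy (Chatterjee and Diaconis 2018). Posterior sampling from diffusion models is cryptographically hard (Gupta et al. 2024). Hiding a bump in a random direction is a standard device of oracle complexity (Nemirovski and Yudin 1983). The point of our construction is that a bump too weak to affect convexity can still attract the whole bridge.

## 5 Limitations and Opportunities

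We have not optimised the constants, and the exponent in Theorem 2 is far too small for practical use. The accuracy $\varepsilon$ is an input to our bounds. The number of samples needed to reach it depends on the model class and the dimension. We control the Hellinger distance and not the drift error under $Q^*$, which (1) alone cannot bound.

Our upper bounds do not cover runs much longer than $\ln(1/\varepsilon)$ steps, and we do not know when such runs begin to fail. Theorem 3 concerns black box priors in growing dimension. It leaves room for faster solvers in fixed dimension, or when data covering the transition paths are available.

### Conclusion

Learning time reversals solves the SBP for any prior, provided the iteration is stopped early and the regressions are accurate enough. In the worst case the accuracy must be exponential in the entropic cost. IPML meets this bound up to a constant in the exponent, and no other use of simulation and regression does better.

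# Appendix

## A Conventions Across Proofs

In Appendices A–D, the symbols $\mathbb E$, $\mathrm{Var}$ and $\|\cdot\|_p$ refer to $Q^*$, and $C$ is a universal constant. The total mass of the absolute value of a signed measure is $\|\cdot\|$. The distance $H$ contracts under Markov kernels and satisfies $H^2\le\mathrm{TV}$ and $2H^2\le D_{\rm KL}$. For any event $B$,
$$\sqrt{P(B)}\le\sqrt{Q(B)}+\sqrt2\,H(P,Q),\qquad\text{so}\qquad P(B)\le2Q(B)+4H^2(P,Q).\tag{3}$$
If $a$ and $b$ are square integrable functions of different endpoints, then
$$\mathbb E(a-b)^2\ge\mathrm{Var}\,a+\mathrm{Var}\,b-2\rho\sqrt{\mathrm{Var}\,a\,\mathrm{Var}\,b}\ge(1-\rho^2)\max\{\mathrm{Var}\,a,\mathrm{Var}\,b\}.\tag{4}$$

Fix an $\varepsilon$-accurate run, and put $\bar Q^i=q_iK_i$ and $H_i=H(\mu_i,q_i)$. Let $r_i\in[0,\infty]$ be the ratio of the densities of $\mu_i$ and $q_i$ with respect to $\mu_i+q_i$. We also write $r_i$ for $r_i(Z_i)$. Then
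$$\mu_i(r_i=0)=q_i(r_i=\infty)=0,\qquad Q^i=r_i\bar Q^i\ \text{ on }\{r_i<\infty\},\qquad\mathbb E\,r_i^{-1/2}=1-H_i^2.\tag{5}$$
The last identity holds because $Z_i$ has law $\mu_i$ under $Q^*$.

**Lemma 2.** *Let $B$ be an event on which $r_1,\dots,r_i$ are finite and $r_j\cdots r_i\le\Lambda$ for all $j\le i$. Then $\|1_B(Q^i-r_1\cdots r_iR)\|\le2i\varepsilon\Lambda$.*

*Proof.* By (5), the difference telescopes to $\sum_{j\le i}1_B\,r_j\cdots r_i\,(\bar Q^j-Q^{j-1})$. Now use (1). ∎

## B Proof of the Unconditional Error Bound

**Lemma 3** (Stopped entropy inequality). *Let $S'=S+n\varepsilon e^{4n}$. Then*
$$2\sum_{i=1}^nH_i^2\le S',\qquad Q^*\Big(\sum_{i=1}^n\ln^+r_i>4n\Big)\le\frac{S'}n.$$

*Proof.* Put $L=4n$. Let $t_i$ and $\bar t_i$ be the densities with respect to $Q^*$ of the absolutely continuous parts of $Q^i$ and $\bar Q^i$. Then
$$\mathbb E[-\ln t_0]=S,\qquad\mathbb E\,t_i\le1,\qquad\mathbb E(t_{i-1}-\bar t_i)^+\le\varepsilon.$$
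By (5), almost surely on $\{\bar t_i>0\}$ we have $0<r_i<\infty$ and $t_i=r_i\bar t_i$.

Consider the list $t_0,\bar t_1,t_1,\dots,\bar t_n,t_n$. Let $G_i$ be the event that all entries up to and including $t_i$ exceed $e^{-L}$. Set $Y_i=-\ln t_i$ on $G_i$ and $Y_i=L$ elsewhere. Define $\bar G_i$ and $\bar Y_i$ in the same way from $\bar t_i$. These events decrease along the list, and all the variables are integrable. Let $\delta=Q^*(G_n^c)$.

*The regression step.* The function $\psi(t)=\min\{-\ln t,L\}$ is nonincreasing and $e^L$-Lipschitz. On $G_{i-1}$ we have $Y_{i-1}=\psi(t_{i-1})$ and $\bar Y_i=\psi(\bar t_i)$. Elsewhere both equal $L$. Hence
$$\mathbb E\bar Y_i\le\mathbb EY_{i-1}+\varepsilon e^L.$$

*The change of marginal.* On $\bar G_i$ we have $Y_i=\psi(t_i)\le\bar Y_i-\ln r_i$. Elsewhere $Y_i=\bar Y_i$. Write
$$-\ln r=2(r^{-1/2}-1)-\varphi(r),\qquad\varphi(r)=\ln r+2(r^{-1/2}-1)\ge0.$$
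By (5), $\mathbb E[1_{\bar G_i}(r_i^{-1/2}-1)]\le1-H_i^2-Q^*(\bar G_i)\le\delta-H_i^2$. Therefore
$$\mathbb EY_i+\mathbb E[1_{G_n}\varphi(r_i)]+2H_i^2\le\mathbb E\bar Y_i+2\delta.$$

*Summation.* At the two ends of the list,
$$\mathbb EY_0\le S,\qquad\mathbb EY_n\ge L\delta+\mathbb E[1_{G_n}(1-t_n)]\ge(L-1)\delta.$$
Put $\Gamma=\mathbb E[1_{G_n}\sum_i\varphi(r_i)]$. Summing the steps and using $L-1-2n\ge n$ gives
$$n\delta+\Gamma+2\sum_iH_i^2\le S'.$$
This proves the first claim. Since $\ln^+r\le\varphi(r)+2$, Markov's inequality bounds the probability in the second claim by $\delta+\Gamma/(2n)\le S'/n$. ∎

**Proof of Theorem 1.** Let $q_{n+1}$ be the law of $Z_{n+1}$ under $Q^n$, and put $H_{n+1}=H(\mu_{n+1},q_{n+1})$. This is the error in one marginal of $Q^n$. The other marginal is exact.

For $2\le i\le n$, the endpoint $Z_{i+1}$ has law $\mu_{i+1}$ under $Q^{i-1}$ and law $q_{i+1}$ under $Q^i$. Thus
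$$H_{i+1}\le H(Q^{i-1},\bar Q^i)+H(\bar Q^i,Q^i)\le\sqrt\varepsilon+H_i.$$
By Lemma 3, some $i\in\{2,\dots,n\}$ has $H_i^2\le S'/n$. It follows that
$$H_{n+1}^2\le2S'/n+2n^2\varepsilon.\tag{6}$$

Let $A_0$ be the set of points $x$ with $\sum_{i\le n\text{ even}}\ln^+r_i(x)\le4n$. Define $A_1$ in the same way with the odd indices. Lemma 3 gives $\pi_j(A_j^c)\le S'/n$. For $B=\{X_0\in A_0,\ X_1\in A_1\}$, inequalities (3) and (6) give
$$Q^n(B^c)\le3S'/n+4H_{n+1}^2\le11S'/n+8n^2\varepsilon.$$

Define the bounded potentials
$$f=1_{A_0}\prod_{i\le n\text{ even}}r_i,\qquad g=1_{A_1}\prod_{i\le n\text{ odd}}r_i.$$
Lemma 2 with $\Lambda=e^{8n}$ gives
$$\|Q^n-fgR\|\le\Delta:=Q^n(B^c)+2ne^{-4n}.$$
If $\Delta<1$, normalise $fgR$ to a probability measure $\tilde Q\in\mathcal S$. Then $H^2(Q^n,\tilde Q)\le\mathrm{TV}(Q^n,\tilde Q)\le\Delta$. The two marginal errors of $\tilde Q$ are at most $\Delta$ and $2\Delta+2H_{n+1}^2$. Hence $\mathcal E(Q^n)\le4\Delta+2H_{n+1}^2$. If $\Delta\ge1$, the same bound holds with $\tilde Q=R$.

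Since $S'/n\le S/n+e^{-8n}$, we obtain
$$\mathcal E(Q^n)\le48S/n+48e^{-8n}+36n^2e^{-12n}+8ne^{-4n}.$$
For $n\ge2$ the last three terms sum to at most $e^{-2n}$. ∎

## C From Backward Error to the True Bridge

Corollary 1 follows from Theorem 1, Lemma 1, the triangle inequality and the next lemma.

**Lemma 4.** *Suppose $Q^*\in\mathcal S$. For $\tilde Q\in\mathcal S$ put $h^2=H^2(\tilde Q_0,\pi_0)+H^2(\tilde Q_1,\pi_1)$.*

1. *If $\rho<1$, then $H^2(\tilde Q,Q^*)\le Ch^2/(1-\rho)^2$.*
2. *If $\pi_0\otimes\pi_1$ is absolutely continuous with respect to the endpoint law of $Q^*$, then $H(\tilde Q,Q^*)\to0$ along any sequence with $h\to0$.*

*Proof.* We may assume $h^2<1/4$. Write $Q^*=f^*g^*R$ and $\tilde Q=fgR$. Put $u=\ln(f/f^*)$, with $u=+\infty$ where $f^*=0$. Put $w=\ln(g^*/g)$, with $w=-\infty$ where $g^*=0$. On $\Omega'=\{f^*g^*>0\}$, which carries $Q^*$, we have $\tilde Q=e^{u-w}Q^*$.

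By (3), $\pi_0(f=0)\le2h^2<1/2$, so $u$ has a finite median $m$ under $\pi_0$. Let $a$ and $b$ be $u-m$ and $w-m$ clipped to $[-1,1]$. Set
$$D=\mathbb E(a-b)^2,\qquad V=\mathbb Ea^2+\mathbb Eb^2.$$

On $\Omega'$, the number $a-b\in[-2,2]$ lies between $0$ and $u-w$. Hence $(a-b)(e^{u-w}-1)\ge(a-b)^2/3$. Outside $\Omega'$ we have $a\ge b$. Therefore
$$\frac D3\le\int(a-b)\,d(\tilde Q-Q^*)=\int a\,d(\tilde Q_0-\pi_0)-\int b\,d(\tilde Q_1-\pi_1)\le2\sqrt2\,h\sqrt V+2h^2.\tag{7}$$
The last step uses Cauchy–Schwarz and the identity $\nu-\pi=(\sqrt\nu-\sqrt\pi)^2+2\sqrt\pi(\sqrt\nu-\sqrt\pi)$ for densities.

Zero is a median of $a$, so $\mathbb Ea^2\le2\,\mathrm{Var}\,a$. Also $\mathbb Eb^2\le2\,\mathbb Ea^2+2D$. Thus
$$V\le6\,\mathrm{Var}\,a+2D.\tag{8}$$

On $G=\{|a|<1,\ |b|<1\}$ we have $u-w=a-b$ and $|e^{(a-b)/2}-1|\le|a-b|$. Moreover $Q^*(G^c)\le V$, and applying (3) to each marginal gives $\tilde Q(G^c)\le2V+4h^2$. Hence
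$$H^2(\tilde Q,Q^*)\le\tfrac12(D+3V+4h^2)\le C(V+h^2).\tag{9}$$

For part 1, (4) and (8) give $V\le8D/(1-\rho)$. Substituting (7) gives $V\le Ch^2/(1-\rho)^2$, and (9) concludes.

For part 2, (7) and $V\le2$ give $D\to0$. By absolute continuity and boundedness, $\int(a-b)^2\,d(\pi_0\otimes\pi_1)\to0$. This integral is at least $\mathrm{Var}\,a$, so (8) and (9) conclude. ∎

## D Proof of Polynomial Accuracy

Put $\lambda=1-\rho^2$. For a function $u$ of one endpoint that is bounded away from $0$ and $\infty$, define
$$P(u)=\mathbb Eu\ \mathbb Eu^{-1},\qquad D_\pm(u)=\mathbb Eu^{\mp1}\ \mathrm{Var}(u^{\pm1/2}),\qquad F(u)=P(u)-1+\tfrac\lambda2D_+(u).$$

**Lemma 5.** *Let $Z$ be the other endpoint and $v=1/\mathbb E[u\mid Z]$. Then $F(v)\le(1-\lambda/6)F(u)$.*

*Proof.* We have $\mathbb Ev^{-1}=\mathbb Eu$ and $\mathbb E[uv^2]=\mathbb Ev$. Hence
$$\mathbb Eu^{-1}-\mathbb Ev=\mathbb E[u(u^{-1}-v)^2]\ge\mathbb E(u^{-1/2}-v^{1/2})^2.$$
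Multiplying by $\mathbb Eu$ and applying (4) gives $P(u)-P(v)\ge\frac\lambda2(D_-(u)+D_+(v))$. Equivalently,
$$F(v)\le F(u)-\tfrac\lambda2\big(D_+(u)+D_-(u)\big).$$

In $L^2$, the squared sine of the angle between $u^{\pm1/2}$ and $1$ is $D_\pm/P$. The squared sine of the angle between $u^{1/2}$ and $u^{-1/2}$ is $1-1/P$. The sine of the angle between lines satisfies the triangle inequality, so $D_++D_-\ge(P-1)/2$.

Finally, Jensen's inequality gives $D_+=P-\mathbb Eu^{-1}(\mathbb E\sqrt u)^2\le P-1$. So $F\le\frac32(P-1)$, and the claim follows. ∎

**Proof of Theorem 2.** Put $M=e^{16n}$ and $\eta=2n\varepsilon M^4$. Then $5M^6\eta\le1$.

*Step 1: a perturbed recursion.* Let $u_{-1}=1/g^*$ on $G_{-1}=\{0<g^*\le M\}$, and let $u_0=1/f^*$ on $G_0=\{M^{-1}\le f^*\le M\}$. For $i\ge1$, define $u_i=r_iu_{i-2}$ on $G_{i-2}$ and
$$G_i=\{z\in G_{i-2}:\ M^{-1}\le u_i(z)\le M\}.$$
We regard $u_i$ as a function of $Z_i$ and $G_i$ as an event for $Z_i$. Put $\delta_i=\mu_i(G_i^c)$.

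On $G_i\cap G_{i-1}$ we have $r_j\cdots r_i=u_iu_{i-1}/(u_{j-1}u_{j-2})\le M^4$ for $1\le j\le i$. Lemma 2 therefore gives
$$\|1_{G_i\cap G_{i-1}}(Q^i-u_iu_{i-1}Q^*)\|\le\eta\qquad(1\le i\le n).\tag{10}$$

Now let $i\ge2$. We have $Q^{i-1}(G_{i-1}^c)=\delta_{i-1}$, and $1/r_i$ is the density with respect to $\mu_i$ of the absolutely continuous part of $q_i$. Taking the $Z_i$-marginal in (10) for $i-1$, we obtain almost surely on $G_{i-2}$
$$\frac1{u_i}=m_i+\frac{J_i}{u_{i-2}},\qquad m_i=\mathbb E[u_{i-1}1_{G_{i-1}}\mid Z_i].\tag{11}$$
Here $J_i$ vanishes outside $G_{i-2}$ and satisfies $\mathbb EJ_i^+\le\delta_{i-1}+\eta$ and $\mathbb EJ_i^-\le\eta$.

*Step 2: the bad sets are small.* For $i\ge0$, let $N_i=u_i\vee u_i^{-1}$ on $G_i$ and $N_i=M$ elsewhere. Then $N_i\le M$ and $M\delta_i^{1/4}\le\|N_i\|_4$. Clearly $\|N_0\|_4\le\chi$.

Since $R_0=\pi_0$, we have $R=Q^*/(f^*g^*)$ on $\{g^*>0\}$. Hence $u_1=1/\mathbb E[1/f^*\mid X_1]$ on $G_{-1}$. It follows that $N_1\le\mathbb E[f^*\vee1/f^*\mid X_1]+g^*$, so $\|N_1\|_4\le2\chi$.

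For $i\ge2$, let $B_i=\{J_i>1\}\cup\{J_i<-1/(4M^2)\}$. We claim that
$$N_i\le8\,\mathbb E[N_{i-1}\mid Z_i]+N_{i-2}+M1_{B_i}.\tag{12}$$
The right side is at least $M$ outside $G_{i-2}$, on $B_i$, and wherever $Q^*(G_{i-1}\mid Z_i)<1/2$. At the remaining points $m_i\ge1/(2M)$, so (11) gives
$$m_i/2\le1/u_i\le m_i+1/u_{i-2}.$$
At these points Cauchy–Schwarz also gives $m_i\,\mathbb E[u_{i-1}^{-1}1_{G_{i-1}}\mid Z_i]\ge1/4$. Thus both $u_i$ and $1/u_i$ are bounded by the right side of (12).

By Markov's inequality, $Q^*(B_i)\le\delta_{i-1}+5M^2\eta\le\delta_{i-1}+M^{-4}$. Taking norms in (12),
$$\|N_i\|_4\le9\|N_{i-1}\|_4+\|N_{i-2}\|_4+1.$$
By induction, $\|N_i\|_4\le\chi_n:=11^n\chi$ for all $i\le n$. Hence $\eta$ and all the $\delta_i$ are at most $\delta:=\chi_n^4M^{-4}$.

*Step 3: contraction.* Let $\hat u_i=u_i$ on $G_i$ and $\hat u_i=1$ elsewhere. For $i\ge2$ let $v_i=1/\mathbb E[\hat u_{i-1}\mid Z_i]$. Both take values in $[M^{-1},M]$. On $G_i$, (11) gives
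$$\hat u_i^{-1}-v_i^{-1}=J_i/u_{i-2}-Q^*(G_{i-1}^c\mid Z_i).$$
Outside $G_i$ this difference is at most $M$ in absolute value. Therefore
$$\mathbb E|\hat u_i^{-1}-v_i^{-1}|\le5M\delta.\tag{13}$$

The functional $F$ is a cubic polynomial in $\mathbb Eu$, $\mathbb Eu^{-1}$ and $\mathbb E\sqrt u$. For $\hat u_i$ and $v_i$ these moments are at most $\chi_n$, and by (13) they differ by at most $5M^3\delta$. Hence
$$|F(\hat u_i)-F(v_i)|\le C\chi_n^6/M\le C\chi^6e^{-n}.$$
Since $F(\hat u_1)\le6\chi^2$, Lemma 5 gives
$$F(\hat u_{n-1})\le6\chi^2(1-\lambda/6)^{n-2}+Cn\chi^6e^{-n}\le C\chi^6e^{-\lambda n/6}.$$

*Step 4: conclusion.* The measure $Q'=v_n\hat u_{n-1}Q^*$ is a probability measure. By Jensen's inequality,
$$2H^2(Q',Q^*)\le D_{\rm KL}(Q^*\|Q')\le\ln P(\hat u_{n-1})\le F(\hat u_{n-1}).$$
By (13), $\mathbb E[\hat u_{n-1}|\hat u_n-v_n|]=\mathbb E[\hat u_n|\hat u_n^{-1}-v_n^{-1}|]\le5M^2\delta$. The mass of $Q'$ outside $G_n\cap G_{n-1}$ is at most $2M^2\delta$. With (10), this gives
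$$\mathrm{TV}(Q^n,Q')=(Q'-Q^n)^+(\Omega)\le8M^2\delta\le8\chi^4e^{-n}.$$
The triangle inequality finishes the proof. ∎

## E Proof of the Lower Bound

The constants $C_1,C_2,C_3$ depend only on $\kappa$. We then fix $A\ge16$ large in terms of them. Finally we take $d$ large in terms of $\kappa$ and $A$, which determines $\varepsilon_0$.

### E.1 The Priors

Fix a smooth nonincreasing $\beta:[0,\infty)\to[0,\infty)$ with $\beta'=-1$ on $[0,256]$ and $\beta=0$ on $[400,\infty)$. For a unit vector $\theta\perp e_1$, and with $\xi=x/\sqrt d$, define
$$c_\theta=(A-8)e_1+40\theta,\qquad V(x)=\alpha d\,\beta(|\xi-c_\theta|^2),\qquad U_\theta(x)=\tfrac12|x|^2+V(x).$$
We choose $\alpha>0$, depending only on $\kappa$, so that $\|\nabla^2V\|_{\rm op}\le\kappa$. The bump $V$ is supported in $B_\theta=\{|\xi-c_\theta|\le20\}$ and satisfies $|\nabla V|^2\le C_1d$.

Call the Ornstein–Uhlenbeck process obtained from $V=0$ the *null prior*. By Girsanov's theorem and Itô's formula, the prior for $U_\theta$ has density
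$$\exp\Big(V(X_0)-V(X_1)-\int_0^1\Phi(X_t)\,dt\Big),\qquad\Phi=x\cdot\nabla V+\tfrac12|\nabla V|^2-\tfrac12\Delta V,\tag{14}$$
with respect to the null prior. We have $|\Delta V|\le d$, and $|\xi-Ae_1|\le68$ on $B_\theta$. After enlarging $C_1$, this gives
$$\big|\Phi-2\alpha Ad\,(\xi_1-A+8)\,\beta'(|\xi-c_\theta|^2)\big|\le C_1d,\qquad|\Phi|\le C_2Ad\,1_{B_\theta}.\tag{15}$$

Put $m=\sqrt d\,A\cosh(\tfrac12)\,e_1$. Let $T$ and $T'$ be the balls of radius $\sqrt d$ around $m$ and $0$. Both are disjoint from $B_\theta$, where $x\cdot\theta\ge20\sqrt d$. Let $\mathcal V_\theta$ be the event that the path spends more than time $\tau=1/(C_2A)$ in $B_\theta$.

**Lemma 6.** *Let $k_\theta$ be the transition density of the prior from time $0$ to time $1$. If $A$ is large enough, then for all $x,y\in T$ and $x',y'\in T'$:*

1. *The prior conditioned on $X_0=x$ and $X_1=y$ gives $\mathcal V_\theta$ probability at least $1-e^{-d}$.*
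2. *$k_\theta(x,y')\,k_\theta(x',y)\le e^{-2d}\,k_\theta(x,y)\,k_\theta(x',y')$.*

*Proof.* Let $\zeta(x,y)$ be the mean of $\exp(-\int\Phi)$ under the null bridge from $x$ to $y$. That bridge is
$$X_t=\frac{x\sinh(1-t)+y\sinh t}{\sinh1}+\Xi_t,\qquad\Xi_t=Y_t-\frac{\sinh t}{\sinh1}Y_1,\qquad Y_t=e^{-t}\int_0^te^r\,dW_r.$$
For $x,y\in T$, its mean is within $\sqrt d$ of $\sqrt d\,A\cosh(t-\frac12)e_1$.

The process $\Xi$ is independent of $Y_1$, so $\Xi=\mathbb E[Y\mid\Xi]$. Jensen's and Doob's inequalities give $\mathbb E\sup_t|\Xi_t|^2\le13d$. The symmetric event $\{\sup_t|\Xi_t|\le6\sqrt d\}$ therefore has probability at least $1/2$.

Let $\ell(t)=40\min\{1,4t,4-4t\}$ and $C_3=\frac12\int_0^1(\dot\ell^2+\ell^2)\,dt$. By the Cameron–Martin formula and Jensen's inequality, shifting a symmetric event by $\sqrt d\,\ell\theta$ reduces its probability by at most a factor $e^{C_3d}$. So, with probability at least $\frac12e^{-C_3d}$, the null bridge lies in the tube
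$$\sup_t\big|X_t/\sqrt d-A\cosh(t-\tfrac12)e_1-\ell(t)\theta\big|\le7.$$

In this tube, $\xi_1-A+8\ge1$ at all times. When $|t-\frac12|\le A^{-1/2}$ we also have $\ell(t)=40$ and $A\cosh(t-\frac12)\le A+1$. At those times $|\xi-c_\theta|\le16$, so $\beta'=-1$. Since $\beta'\le0$ everywhere, (15) gives $-\int\Phi\ge d(4\alpha\sqrt A-C_1)$ in the tube. For large $A$ it follows that $\zeta(x,y)\ge e^{2d}$.

By (14), the conditioned prior has density $\exp(-\int\Phi)/\zeta(x,y)$ with respect to the null bridge. Outside $\mathcal V_\theta$ the numerator is at most $e^d$, by (15). This proves part 1.

For endpoints in $T\cup T'$, the density $k_\theta(x,y)$ equals $\zeta(x,y)\exp(x\cdot y/\sinh1)$ times a function of $x$ and a function of $y$. Also $|\ln\zeta|\le C_2Ad$, and $(x-x')\cdot(y-y')\ge d(A^2-5A-4)$. The logarithm of the cross ratio in part 2 is thus at most
$$4C_2Ad-d(A^2-5A-4)/\sinh1,$$
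which is below $-2d$ for large $A$. ∎

### E.2 The Marginals

Let $\pi=(1-p)\,\mathcal N(0,I/2)+p\,\mathcal N(m,I/2)$. By the chi-squared tail bound, the two components put mass at most $e^{-d/8}$ outside $T'$ and $T$ respectively.

The same mixture of the stationary processes $dX=-(X-z)\,dt+dW$, for $z\in\{0,m\}$, has both marginals equal to $\pi$. Condition on $X_0$, and use convexity of relative entropy and Girsanov's theorem. This gives
$$S\le\tfrac12\,\mathbb E_{\mathcal N(0,I/2)}|\nabla V|^2+\tfrac p2\sup|m+\nabla V|^2\le\tfrac12+C_4pd,$$
where $C_4\ge1$ depends only on $\kappa$ and $A$. Choose
$$p=\min\{1,\ s/(2C_4d)\}.$$
Then $S\le s$, which is part 1 of Theorem 3. We have $p=1$ when $s\ge2C_4d$. In all cases $p\ge1/(2C_4d)$, so terms exponentially small in $d$ are negligible compared with $p$.

**Lemma 7.** *For the prior $U_\theta$, any $Q$ with $Q(\mathcal V_\theta)\le p/100$ has $\mathcal E(Q)\ge p/100$.*

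*Proof.* It suffices to consider $\tilde Q\in\mathcal S$ whose two marginal errors are at most $p/100$. By (3), for $j=0,1$,
$$\tilde Q_j(T)\ge p/2,\qquad\tilde Q_j\big((T\cup T')^c\big)\le p/10.$$
The endpoint law of $\tilde Q$ is $f(x)g(y)k_\theta(x,y)\,\pi(dx)\,dy$. Integrating part 2 of Lemma 6 gives
$$\tilde Q(T\times T')\,\tilde Q(T'\times T)\le e^{-2d},$$
so one of the two factors is at most $e^{-d}$. In either case
$$\tilde Q(T\times T)\ge p/2-p/10-e^{-d}\ge p/3.$$
Given the endpoints, $\tilde Q$ has the same conditional law as the prior. Part 1 of Lemma 6 therefore gives $\tilde Q(\mathcal V_\theta)\ge p/4$. By (3), $H^2(Q,\tilde Q)\ge\frac p2(\frac12-\frac1{10})^2\ge p/100$. ∎

### E.3 No Solver Finds the Bump

Draw $\theta$ uniformly from the unit sphere of $e_1^\perp$. If $x\in B_\theta$, the projection of $x$ on $e_1^\perp$ makes an angle of at most $30^\circ$ with $\theta$. The cap $\{\theta\cdot u\ge t\}$ on this sphere has measure at most $e^{-(d-1)t^2/2}$ (Ball 1997, Lemma 2.2). Thus, for every fixed $x$,
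$$\Pr_\theta(x\in B_\theta)\le e^{-d/4}.\tag{16}$$

*Queries.* A pointwise query differs from its null answer only if $x\in B_\theta$. For a trajectory query, Girsanov's theorem and Pinsker's inequality bound the squared total variation from the null answer by $\frac14\mathbb E_{\rm null}\int|\nabla V(X_t)|^2dt$. By (16), the average of this over $\theta$ is at most $C_1de^{-d/4}$. So, on average over $\theta$, the answer to any fixed query is within total variation $e^{-d/10}\le\varepsilon^4$ of its null answer.

*Programs.* Couple the run of a fixed program with its null run until their answers first differ. The null run does not depend on $\theta$. Hence, on average over $\theta$, the two output laws are within total variation $\varepsilon^3$.

*Oracle calls.* Let the oracle return the null output law whenever that is a valid answer, and the true output law otherwise. By Markov's inequality, a fixed call receives the null answer except with probability $\varepsilon^2$ over $\theta$. Applying the same coupling to the solver shows that it agrees with its null run except with probability $\varepsilon$.

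*The output.* The program returned in the null run is independent of $\theta$. If it is executed with null answers, its path spends expected time at most $e^{-d/4}$ in $B_\theta$, by (16). Its law $\hat Q$ under the true answers therefore satisfies
$$\mathbb E\,\hat Q(\mathcal V_\theta)\le\varepsilon^3+e^{-d/4}/\tau.$$
Consequently, the actual output of the solver has $\hat Q(\mathcal V_\theta)>p/100$ with probability at most
$$\varepsilon+\frac{100}p\big(\varepsilon^3+e^{-d/4}/\tau\big)\le0.1.$$

This holds on average over $\theta$, so it holds for some $\theta$. For that $\theta$, Lemma 7 gives $\mathcal E(\hat Q)\ge p/100\ge c\min\{1,s/\ln(1/\varepsilon)\}$ with probability at least $0.9$. Finally, $Q^*\in\mathcal S$ by Lemma 1, so $H^2(\hat Q,Q^*)\ge\mathcal E(\hat Q)$. This proves Theorem 3. ∎
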